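# Short Proofs of the Fundamental Limits of Membership Inference Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A membership inference attack (MIA) tries to decide whether a given record was used to train a model. The main theorem of Aubinais, Gassiat and Piantanida (2023) identifies the security of a learning procedure against all such attacks with one minus a divergence. This note proves that theorem in full generality by a two-line computation, using no densities, no optimal attack and no case distinction. It then gives short proofs of the two results that turn the theorem into a sample size guarantee. For functions of empirical means, one variance bound replaces the central limit theorem in total variation, and a first moment replaces the third. For discrete data, the exact worst-case security follows by conditioning on the dataset.

## 1 Introduction

A trained model may reveal who contributed to its training set (Shokri et al., 2017). To rule this out, one must bound the success of every attack at once. Aubinais, Gassiat and Piantanida (2023), hereafter AGP, do so through a single quantity $\Delta$, which measures the dependence between the model and one training sample. Their main theorem, the *key bound on accuracy*, states that security equals $1-\Delta$. Most of their technical work then goes into estimating $\Delta$. How much machinery do these results need?

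### 1.1 Contributions

- **The Key Bound.** Theorem 3 is AGP's main theorem, with the same hypotheses and conclusions. Their proof identifies attacks with sets, introduces a dominating measure, finds the optimal likelihood ratio set, passes to complements and treats two cases. The proof here keeps their first step and replaces the rest by one multiplication. The gain is necessarily modest, since the theorem turns out to be a rearrangement of the definitions.

- **Empirical Means Without Gaussian Approximation.** The largest simplification concerns AGP's $n^{-1/2}$ guarantee for functions of empirical means. Theorem 7 derives it from symmetry and the Cauchy–Schwarz inequality. It needs only a first moment, and its constant is explicit and independent of how the two types of error are weighted.

- **Discrete Data Without Multinomial Computations.** Theorem 8 recovers AGP's exact formula for the least secure procedure from the fact that a convex combination of two numbers is at most their maximum.

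No result of AGP is used in the proofs.

### 1.2 Related Works

**Optimal Attacks.** Up to normalization, $\Delta$ is the statistical information of DeGroot (1962). Its relation to Bayes risks and $f$-divergences is classical (Reid and Williamson, 2011; Sason and Verdú, 2016), and no novelty is claimed for it. Aubinais et al. (2025) apply the security measure to quantized models.

**Empirical Means.** AGP compare two laws of the mean with Gaussian laws, using the quantitative central limit theorem of Bally and Caramellino (2016), and then compare the Gaussians. Azize and Basu (2024) study the leakage of a fixed record through Edgeworth expansions.

**Translates of Random Walks.** The route taken here compares a sum with its own translate. The estimate needed, inequality (9) below, is known up to the value of the constant. Schilling and Wang (2011, Theorem 3.1) prove it with the Mineka coupling, the reflection principle and the central limit theorem. The variance argument used instead is an adaptation of those of Wang (2011, Theorem 3.1) for jump processes and Röllin and Ross (2015, Theorem 3.6) for exchangeable pairs. Cutting a long translation into short ones also appears in the first two of these papers. What this note adds is the reduction of AGP's guarantee to that estimate, together with a short complete proof.

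## 2 Background and Problem Setup

The setting is that of AGP. Let $z_0,z_1,\dots,z_n$ be i.i.d. with law $P$ on $\mathcal Z$. A **learning procedure** $\mathcal A$ returns a parameter $\hat\theta_n\in\Theta$, which is a possibly randomized function of the empirical distribution $\hat P_n$ of $z_1,\dots,z_n$.

An independent coin selects the test point. With probability $\nu\in(0,1)$ it is the fresh sample $z_0$. Otherwise it is $z_J$, where $J$ is uniform on $\{1,\dots,n\}$ and independent of everything else. True positives carry a weight $\lambda>0$. Write
$$a=\nu,\qquad b=\lambda(1-\nu),\qquad \gamma=a/b .$$
The symbols $\wedge$ and $\vee$ denote minimum and maximum, $t_+=t\vee0$, and $\|Q-Q'\|_{\rm TV}=\sup_B|Q(B)-Q'(B)|$. All sets and maps are measurable.

**Definition 1 (Attack and accuracy).** An MIA is a map $\phi:\Theta\times\mathcal Z\to\{0,1\}$, where $1$ means "member". Its accuracy is
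$$\mathrm{Acc}(\phi)=a\,\mathbb P\big(\phi(\hat\theta_n,z_0)=0\big)+b\,\mathbb P\big(\phi(\hat\theta_n,z_J)=1\big).$$

An attack may depend on $P$ and $\mathcal A$. Randomized attacks need no separate treatment, because their accuracy is an average of accuracies of deterministic ones.

**Definition 2 (Security).** The membership inference security of $\mathcal A$ is
$$\mathrm{Sec}=\frac{a+b-\sup_\phi \mathrm{Acc}(\phi)}{a\wedge b}.$$

## 3 Performance of the Best Attack

Let $P_0$ and $P_1$ be the laws of $(\hat\theta_n,z_0)$ and $(\hat\theta_n,z_1)$. AGP define their central quantity by
$$\Delta=(1\vee\gamma)\left[\frac1\gamma\sup_B\big(\gamma P_0(B)-P_1(B)\big)-\Big(1-\frac1\gamma\Big)_+\right].\tag{1}$$

**Theorem 3 (Key bound on accuracy, AGP).** *For every distribution $P$, learning procedure $\mathcal A$ and attack $\phi$,*
$$\mathrm{Acc}(\phi)-\max\big(\nu,\lambda(1-\nu)\big)\le\min(1,1/\gamma)\,\nu\,\Delta .$$
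*Moreover, $\mathrm{Sec}=1-\Delta$.*

The next statement removes $\nu$ and $\lambda$ from later estimates.

**Corollary 4 (Equal weights are the worst case).** *One has*
$$1-\Delta=\inf_\phi\left[\frac{a}{a\wedge b}\,P_0(\phi=1)+\frac{b}{a\wedge b}\,P_1(\phi=0)\right].\tag{2}$$
*Hence $0\le\Delta\le\|P_0-P_1\|_{\rm TV}$, with equality on the right when $\gamma=1$.*

Both proofs are in Appendix B.

**Remark 5 (Divergence form).** Densities are needed only to write $\Delta$ as an $f$-divergence. If $q_0,q_1$ are densities of $P_0,P_1$ with respect to a common measure, the supremum in (1) is $\int(\gamma q_0-q_1)_+$. Substituting $t_+=(|t|+t)/2$ gives AGP's expression
$$\Delta=\tfrac12(1\vee\gamma)\left[\int|q_0-q_1/\gamma|-|1-1/\gamma|\right].$$

**Remark 6 (Overfitting).** Suppose a loss $l$ satisfies $\mathbb P(l_{\hat\theta_n}(z_1)\le\varepsilon)\ge1-\alpha$. Taking $\phi(\theta,z)=\mathbf 1\{l_\theta(z)\le\varepsilon\}$ in (2) gives AGP's overfitting inequality
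$$\mathrm{Sec}\le\max(1,1/\gamma)\big(\alpha+\gamma\,\mathbb P(l_{\hat\theta_n}(z_0)\le\varepsilon)\big).$$

## 4 Security Grows with the Data Size

This section bounds $\Delta$ in the two settings studied by AGP. The proofs are in Appendix C.

### 4.1 Functions of Empirical Means

Given $L:\mathcal Z\to\mathbb R^d$ and $F:\mathbb R^d\to\mathbb R^q$, set
$$X_j=L(z_j),\qquad \hat\theta_n=F\Big(\frac1n\sum_{j=1}^nX_j\Big).$$
Let $\mu$ be the law of $X_1$, let $f$ be the Lebesgue density of its absolutely continuous part, and let $\rho=\int f$. If $\rho>0$, continuity of translation in $L^1(\mathbb R^d)$ provides $r>0$ such that
$$\int|f(x+h)-f(x)|\,dx\le\rho\qquad\text{whenever }|h|\le r.\tag{3}$$

**Theorem 7.** *Assume $\rho>0$ and $\mathbb E|X_1|<\infty$. Then for all $n\ge1$ and all $F,\nu,\lambda$,*
$$\mathrm{Sec}\ge1-\frac{c_{L,P}}{\sqrt n},\qquad c_{L,P}=\frac2{\sqrt\rho}\Big(1+\frac{\mathbb E|X_1-X_0|}{r}\Big).$$

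AGP assume $\rho>0$ and a finite third moment. They conclude that
$$\mathrm{Sec}\ge1-(1\vee\gamma)\Big(c+\frac{\sqrt d}{2\sqrt n}\Big)n^{-1/2}$$
for some $c$ depending only on $L$ and $P$. Theorem 7 implies this statement. Appendix A shows that the constant cannot be controlled by dimension and moments alone.

### 4.2 Discrete Data

Let $P=\sum_{k=1}^Kp_k\delta_{u_k}$, with distinct atoms $u_k$ and $K\le\infty$. Let $N_k\sim\mathrm{Bin}(n,p_k)$ count the training samples equal to $u_k$. Singletons are assumed measurable and, as in AGP, $\Theta$ is infinite, so that it can encode $\hat P_n$.

**Theorem 8 (AGP).** *One has*
$$\min_{\mathcal A}\mathrm{Sec}=1-(1\vee\gamma)\left[\frac1{2\gamma}\sum_{k=1}^K\mathbb E\Big|\frac{N_k}n-\gamma p_k\Big|-\frac12\Big|1-\frac1\gamma\Big|\right].\tag{4}$$
*The minimum is attained whenever $\hat\theta_n$ is an injective function of $\hat P_n$. Furthermore, for all $\mathcal A,\nu,\lambda$,*
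$$\mathrm{Sec}\ge1-\frac1{2\sqrt n}\sum_{k=1}^K\sqrt{p_k(1-p_k)}.\tag{5}$$

## 5 Summary and Discussion

The key bound holds because the best accuracy and $\Delta$ are affine functions of the same supremum, which never has to be evaluated. The guarantees that follow from it need only the Radon–Nikodym theorem, the Cauchy–Schwarz inequality and continuity of translation in $L^1$.

This note does not reprove AGP's two-sided numerical refinement of (5), nor their limit statement for vanishing training loss. The latter needs a non-degeneracy condition on the loss, since a constant procedure with an identically zero loss has security $1$.

## Appendix A. More Comments on Section 4

Take $d=1$, $\gamma=1$, and let $L$ and $F$ be the identity. Choose points $t_k\in(\frac{k-1}K,\frac kK)$, $1\le k\le K$, that are linearly independent over $\mathbb Q$, and set
$$P=\frac{1-\rho}K\sum_{k=1}^K\delta_{t_k}+\rho\,\mathrm{Unif}[0,1].$$
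A sum of $n$ of the $t_k$, repetitions allowed, determines its terms. Let $\phi(\theta,z)=1$ exactly when $n\theta$ is such a sum and $z$ is one of its terms. Then $P_1(\phi=1)\ge(1-\rho)^n$ and $P_0(\phi=1)\le n/K$, so (2) gives
$$\Delta\ge(1-\rho)^n-n/K.$$

For fixed $n$, this tends to $1$ as $\rho\to0$ and $K\to\infty$. Meanwhile the data stay in $[0,1]$ and their variance tends to $1/12$, so each standardized moment stays bounded. Thus no $n^{-1/2}$ bound has a constant controlled by $d$ and a bound on the standardized third moment. In particular, the factor written $C(d)$ in AGP's proof must also depend on $\mu$. The statement of their theorem allows this.

## Appendix B. Proofs of Section 3

**Proof of Theorem 3.** The samples are i.i.d. and $\mathcal A$ ignores their order, so $(\hat\theta_n,z_J)$ has law $P_1$. With $B=\{\phi=0\}$, Definition 1 therefore reads
$$\mathrm{Acc}(\phi)=b+\big(aP_0(B)-bP_1(B)\big),\tag{6}$$
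and every set $B$ arises from an attack. Multiply (1) by $a\wedge b$. Since $(a\wedge b)(1\vee\gamma)=a$ and $b+(a-b)_+=a\vee b$,
$$(a\wedge b)\,\Delta=\sup_B\big(aP_0(B)-bP_1(B)\big)-(a-b)_+=\sup_\phi\mathrm{Acc}(\phi)-(a\vee b).\tag{7}$$
This gives the first claim because $a\wedge b=\min(1,1/\gamma)\nu$, and the second because $a+b-(a\vee b)=a\wedge b$. ∎

**Proof of Corollary 4.** By (6),
$$a+b-\mathrm{Acc}(\phi)=aP_0(\phi=1)+bP_1(\phi=0),$$
so Theorem 3 gives (2). One of the two constant attacks makes the bracket in (2) equal to $1$, whence $\Delta\ge0$. Both weights in (2) are at least $1$, and both equal $1$ when $\gamma=1$. With both weights equal to $1$, the infimum is $1-\|P_0-P_1\|_{\rm TV}$. ∎

## Appendix C. Proofs of Section 4

The proof of Theorem 7 rests on the following lemma, which says that biasing one summand barely changes the law of a sum. Convolution is denoted by $*$.

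**Lemma 9.** *Let $\kappa,\mu$ be probability measures on $\mathbb R^d$ with $p\kappa\le\mu$ for some $p>0$. Then for every $m\ge1$,*
$$\|\kappa*\mu^{*(m-1)}-\mu^{*m}\|_{\rm TV}\le\frac1{2\sqrt{mp}}.$$

**Proof.** Let $Y_1,\dots,Y_m$ be i.i.d. with law $\mu$ and sum $S$, and let $w=d\kappa/d\mu$. Then $0\le w\le1/p$ and $\mathbb Ew(Y_1)=1$, so $\mathbb Ew(Y_1)^2\le1/p$. Hence $W=\frac1m\sum_jw(Y_j)$ has mean $1$ and variance at most $1/(mp)$. Since $S$ is symmetric in the $Y_j$, for any set $B$,
$$\kappa*\mu^{*(m-1)}(B)-\mu^{*m}(B)=\mathbb E\big[(w(Y_1)-1)\mathbf 1_B(S)\big]=\mathbb E\big[(W-1)\big(\mathbf 1_B(S)-\tfrac12\big)\big].$$
By Cauchy–Schwarz, the absolute value of the last term is at most $\frac12\sqrt{\operatorname{Var}W}$. ∎

**Proof of Theorem 7.** The case $n=1$ is trivial, since $c_{L,P}\ge2$ and $\mathrm{Sec}\ge0$. Let $n\ge2$, put $m=n-1\ge n/2$, and define
$$\tau(h)=\|\delta_h*\mu^{*m}-\mu^{*m}\|_{\rm TV}.$$

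*Short translations.* Fix $|h|\le r$ and let $g(x)=f(x)\wedge f(x+h)$. By (3),
$$p:=\int g=\rho-\tfrac12\int|f(x+h)-f(x)|\,dx\ge\rho/2.$$
Let $\kappa$ have density $g/p$. Since $g(x)\le f(x)$ and $g(x-h)\le f(x)$, Lemma 9 applies to both $\kappa$ and $\delta_h*\kappa$. Translating the first of the two resulting bounds by $h$ shows that $\delta_h*\mu^{*m}$ is within $1/(2\sqrt{mp})$ of $\delta_h*\kappa*\mu^{*(m-1)}$. The second says the same of $\mu^{*m}$. Therefore
$$\tau(h)\le\frac1{\sqrt{mp}}\le\frac2{\sqrt{\rho n}}.\tag{8}$$

*Arbitrary translations.* The triangle inequality and translation invariance give $\tau(h+h')\le\tau(h)+\tau(h')$. Cutting $h$ into $\lfloor|h|/r\rfloor+1$ equal pieces and applying (8) yields
$$\tau(h)\le\frac2{\sqrt{\rho n}}\Big(1+\frac{|h|}r\Big)\qquad\text{for all }h\in\mathbb R^d.\tag{9}$$

*Conclusion.* The sum $S=X_2+\dots+X_n$ has law $\mu^{*m}$ and is independent of $(z_0,z_1)$. The pairs
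$$\Big(F\big(\tfrac{S+X_1}n\big),z_1\Big)\qquad\text{and}\qquad\Big(F\big(\tfrac{S+X_0}n\big),z_1\Big)$$
have laws $P_1$ and $P_0$ respectively. Conditionally on $(z_0,z_1)$, they are the same function of two translates of $S$. Their conditional probabilities of lying in any set thus differ by at most $\tau(X_1-X_0)$. Applying (9) and taking expectations gives $\|P_0-P_1\|_{\rm TV}\le c_{L,P}/\sqrt n$. Theorem 3 and Corollary 4 finish the proof. ∎

**Proof of Theorem 8.** Fix $\mathcal A$ and $\phi$, and let $H_k=\mathbb P(\phi(\hat\theta_n,u_k)=1\mid z_1,\dots,z_n)$. Given the training set, $z_0$ and $z_J$ are each independent of $\hat\theta_n$, and they equal $u_k$ with probabilities $p_k$ and $N_k/n$. Since $0\le H_k\le1$,
$$\mathrm{Acc}(\phi)=\mathbb E\sum_k\Big[(1-H_k)\,ap_k+H_k\,\frac{bN_k}n\Big]\le\mathbb E\sum_k\Big(ap_k\vee\frac{bN_k}n\Big).$$
If $\hat\theta_n$ is an injective function of $\hat P_n$, it takes countably many values and determines every $N_k$. Then $\phi(\hat\theta_n,u_k)=\mathbf 1\{bN_k/n>ap_k\}$ defines an attack that achieves equality.

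Using $x\vee y=\frac12(x+y+|x-y|)$ and (7), it follows that
$$(a\wedge b)\max_{\mathcal A}\Delta=\frac b2\sum_k\mathbb E\Big|\frac{N_k}n-\gamma p_k\Big|-\frac{|a-b|}2 .$$
Dividing by $a\wedge b=a/(1\vee\gamma)$ gives (4).

By Corollary 4, it suffices to prove (5) for $\gamma=1$. In that case it follows from (4) and the bound $\mathbb E|N_k/n-p_k|\le\sqrt{p_k(1-p_k)/n}$. ∎

## References

- E. Aubinais, E. Gassiat and P. Piantanida. Fundamental limits of membership inference attacks on machine learning models. arXiv:2310.13786, 2023 (cited in its 2025 revision).
- E. Aubinais, P. Formont, P. Piantanida and E. Gassiat. Membership inference risks in quantized models: a theoretical and empirical study. arXiv:2502.06567, 2025.
- A. Azize and D. Basu. Some targets are harder to identify than others: quantifying the target-dependent membership leakage. arXiv:2402.10065, 2024.
- V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2016. arXiv:1407.0896.
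- M. H. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics* 33:404–419, 1962.
- M. D. Reid and R. C. Williamson. Information, divergence and risk for binary experiments. *Journal of Machine Learning Research* 12:731–817, 2011.
- A. Röllin and N. Ross. Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli* 21(2):851–880, 2015.
- I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory* 62, 2016. arXiv:1508.00335.
- R. L. Schilling and J. Wang. On the coupling property of Lévy processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 47, 2011. arXiv:1006.5288.
- R. Shokri, M. Stronati, C. Song and V. Shmatikov. Membership inference attacks against machine learning models. *IEEE Symposium on Security and Privacy*, 3–18, 2017.
- F.-Y. Wang. Coupling for Ornstein–Uhlenbeck processes with jumps. *Bernoulli* 17(4):1136–1158, 2011.
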